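# Sweep and Memory Limits of Multi-Channel Power Allocation for Maximizing Energy Efficiency

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the memory needed to compute the energy-efficient water level of $K$ parallel channels to relative accuracy $\epsilon$. The channel list is read $p$ times in a fixed worst-case order, and neither the power budget nor the throughput requirement is binding. For inputs with enough bits to resolve $\epsilon$, the answer is**

$$\min\left\{K^{1/p},\ \epsilon^{-1/(2^{p+2}-p-4)}\right\},$$

**up to factors polynomial in the word length and $\log(K/\epsilon)$. Firstly, a deterministic algorithm attains this bound for arbitrary gains and weights. Secondly, a matching lower bound is proved for randomized algorithms with unlimited computing power, even for equal weights. When $K$ is polynomial in $1/\epsilon$, an algorithm with polylogarithmic memory therefore needs $(1-o(1))\log_2\log_2(1/\epsilon)$ sweeps. The Dinkelbach method attains this count on a well-conditioned class that contains the hard instances.**

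**Keywords:** Energy efficiency (EE), water-filling, Dinkelbach method, multi-pass algorithms, lower bounds.

## I. Introduction

The power allocation that maximizes energy efficiency (EE) over parallel channels is described by one number, the water level. Once the level is known, each channel can set its own power. The level itself is the root of a scalar equation involving all the channel gains [1], [2].

He, Zhang, Zhao and Shen [1] compute this root to accuracy $10^{-34}$ with $O(K^2)$ operations. Their jumping water-filling algorithm (EE-JWF) is offered as an improvement on the Dinkelbach method [3], suitable for parallel computation in very large systems. The two methods use the data in opposite ways. EE-JWF stores and sorts all the gains. The Dinkelbach method keeps a few running sums, but reads the gains again at each iteration. When the gains are spread over many processors, each reading costs a round of signalling, and whatever is remembered must be transmitted. This paper asks how far the two costs can be reduced together.

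Known limits on root finding restrict the arithmetic operations [4] or the queries made to the function [5]. They do not cover an algorithm that sees the gains and compresses them as it likes. Such algorithms are studied in the data stream literature. Selection in $p$ passes takes about $K^{1/p}$ memory [6], and general lower bounds follow from pass elimination [7] and tree pointer jumping [8]. For planar linear programming [9], the bounds of [10] are $O(p)$ passes with about $K^{1/p}$ memory, and a lower bound of order $K^{1/(2p)}$ for $p$ passes. The closest results on accuracy are the one-pass sketches for sums of hinge and power functions in [11], [12]. Our exponent for $p=1$ is the one their methods suggest for a squared hinge. We know of no earlier multi-pass lower bound for the EE problem.

In this paper we find the exponent of $\epsilon$ for every number of sweeps. It is $1/3,\ 1/10,\ 1/25,\ 1/56,\ldots$ for $p=1,2,3,4,\ldots$. The lower bound embeds tree pointer jumping in a water tank, using groups of stairs that move the level locally and cancel exactly elsewhere. The algorithm starts from the adaptive binary tree of [11]. Its new feature is that channels are moved to finer cells while they are being reread, so that no sweep is spent only on verification.

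Section II states the problem and the model. Section III gives the algorithm. Section IV proves the lower bound and compares it with the Dinkelbach method. Section V derives the optimal number of sweeps, and Section VI concludes.

## II. Problem Statement

### A. Water Tank and EE-Optimal Level

Channel $i$ has gain $a_i$ and weight $w_i$. As in [1], it is a stair of width $w_i$ and depth $d_i=1/(a_iw_i)$. With circuit power $s_0>0$, the problem is

$$\max_{s_i\ge0}\ \frac{\sum_i w_i\ln(1+a_is_i)}{s_0+\sum_{i=1}^K s_i}\quad\text{subject to}\quad \sum_{i=1}^K s_i\le P,\quad \sum_i w_i\ln(1+a_is_i)\ge B. \tag{1}$$

For a given total power, the best allocation is $s_i=w_i(\mu-d_i)^+$ for some level $\mu$. Its throughput and power are

$$R(\mu)=\sum_i w_i\,(\ln(\mu/d_i))^+,\qquad Q(\mu)=\sum_i w_i(\mu-d_i)^+.$$

Let $\phi(\mu,d)=\mu\ln(\mu/d)-\mu+d$ for $\mu>d$, and $\phi(\mu,d)=0$ otherwise. Define

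$$G(\mu)=\mu R(\mu)-Q(\mu)=\sum_i w_i\,\phi(\mu,d_i). \tag{2}$$

Then $G'=R$, so $G$ is convex and nondecreasing. The function $g$ of [1] is $G-s_0$.

The efficiency $\eta=R/(s_0+Q)$ has derivative $R'(s_0-G)/(s_0+Q)^2$ between stairs. It therefore rises up to the unique root $\mu^*$ of

$$G(\mu^*)=s_0 \tag{3}$$

and falls afterwards. Moreover, $\eta(\mu^*)=1/\mu^*$. If $\mu^*$ satisfies both constraints, it solves (1). Otherwise a constraint binds, and (1) reduces to classical water-filling [1], [2].

We study the computation of $\mu^*$. The lower bound consequently applies to problem (1) in general. The upper bound solves (1) when the constraints are not binding.

The root $\mu^*$ is nondecreasing in $s_0$ and in each $d_i$. Multiplying all these numbers by a common factor multiplies $\mu^*$ by that factor. This gives the following *stability property*: relative changes of at most $\epsilon$ in $s_0$ and the depths cause a relative change of at most $\epsilon$ in $\mu^*$.

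### B. Sweeps and Memory

In a *$b$-bit instance*, $s_0$ and all $d_i,w_i$ are positive multiples of $2^{-b}$ smaller than $2^b$. Let $0<\epsilon\le1/2$, write $\log$ for $\log_2$, and put

$$L=b+\log K+\log(1/\epsilon).$$

A *$p$-sweep algorithm with memory $S\ge1$* knows $K,b,s_0$ and $\epsilon$. It reads the list of pairs $(d_i,w_i)$ $p$ times, always in the given order, and keeps at most $S$ bits between consecutive channels. Its computations are unrestricted and may be randomized. On every instance it must output, with probability at least $2/3$, a number $\hat\mu$ such that

$$|\hat\mu-\mu^*|\le\epsilon\mu^*.$$

The list is not assumed to be sorted. For processors connected in a ring, a sweep is one trip of an $S$-bit message around the ring.

Define

$$E_k=2^{k+2}-k-4,\qquad F_k=2^{k+1}-2,\qquad T=\min\{K^{1/p},\epsilon^{-1/E_p}\}.$$

The exponents satisfy $F_k\le E_k$ and

$$F_{k+1}=2F_k+2,\qquad E_{k+1}=E_k+2F_k+3=2E_k+k+3. \tag{4}$$

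## III. Solving the EE Problem in Few Sweeps

The last expression in (4) has an informal explanation. Suppose that $\mu^*$ is confined to an interval of length $h$ that holds a fraction $t^{-k}$ of the stairs. Divide it into about $t$ cells, each of length at most $h/t$ and holding a fraction at most $t^{-k-1}$. Only the cell containing $\mu^*$ causes an error, and $\phi$ vanishes to second order at a stair. The new uncertainty is thus about $t^{-k-3}h^2$.

The algorithm must achieve this gain in every sweep, although the interval need not hold few stairs when the sweep begins.

### A. Local Records and Estimates

Let $\delta$ be the largest power of two not exceeding $\epsilon/2$. Put

$$m=1+\log(1/\delta),\qquad t=\lceil4mT\rceil.$$

Let $p'$ be the least $k\ge1$ for which

$$t^{-E_k}\le\epsilon/(4m)\quad\text{or}\quad t^k>K. \tag{5}$$

Then $p'\le p$ and $p'=O(L)$.

We have $2^{-b}\le d_{\min}<\mu^*<2^{2b+3}$, because $G(\mu)\ge2^{-b}\mu$ for $\mu\ge e^2d_{\min}$. The algorithm performs $O(L^2)$ *runs* side by side. There is one run for each octave $[2^j,2^{j+1})$ in this range and each power of two $\lambda$ with

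$$\delta2^{-4b-3}\le\lambda\le K2^b(3b+3).$$

The number $\lambda$ is a guess of the throughput. Within a run, the depths, the levels and $s_0$ are divided by $2^j$, so that the octave becomes $[1,2)$. This scaling preserves throughputs.

A *cell* is a half-open dyadic subinterval of $[1,2)$ of length at least $\delta$. There are $m$ possible lengths. Endpoints of cells are called *grid points*. A run maintains a binary tree of cells, initially just the root $[1,2)$.

The *record* of a set of channels consists of their number $n$ and the sums

$$W=\sum w_i,\qquad \sum w_id_i,\qquad \sum w_i\ln d_i.$$

It determines their contribution to $R$ and $G$ at any level above their depths. Each cell has a *new* record for the current sweep and an *old* record from the previous sweep. Channels of depth below 1 enter a permanent base record during sweep 1. Channels of depth at least 2 are ignored.

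A record in a cell of length $\Delta$ is *$k$-admissible* if

$$W\Delta\le\lambda t^{-F_k},\qquad W\Delta^2\le\lambda t^{-E_k},\qquad n\le Kt^{-k}. \tag{6}$$

For a grid point $y$, let $R^-(y)$ and $G^-(y)$ be the contributions of the base record and of all records in cells whose right endpoint is at most $y$. Set

$$R^+(y)=R^-(y)+\sum W\Delta,\qquad G^+(y)=G^-(y)+\sum W\Delta^2, \tag{7}$$

where the sums run over records of cells having $y$ in their interior.

For $1\le d\le y$, we have $\ln(y/d)\le y-d$ and $\phi(y,d)\le(y-d)^2$. Hence $R^-$ and $G^-$ are always lower bounds on $R$ and $G$. Once sweep 1 is complete, $R^+$ and $G^+$ are upper bounds.

Only the logarithms need rounding. Put $\zeta=\lambda\delta\epsilon/(8m)$. With $O(L)$-bit logarithms, the four estimates can be rounded outward by at most $\zeta$, so they remain valid bounds. A given $\ln d_i$ is always rounded in the same way, which makes deletion from a record exact.

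### B. Global Algorithm

**Algorithm EE-SWF (sweeping water-filling):**

1) For $k=1,\ldots,p'$, begin sweep $k$ by relabelling the new records as old and starting empty new records.

2) In each run, process a channel $i$ with $d_i\in[1,2)$ as follows. Let $I=[y,z)$ be the leaf containing $d_i$.

   2.1) If $k\ge2$, *freeze* $I$ when one of the following holds:
   $$G^+(z)<s_0,\qquad G^-(y)>s_0,\qquad R^+(z)<\lambda.$$
   If the first holds, *certify* $z$. Freezing is permanent.

   2.2) If $I$ is frozen, or has length $\delta$, or its new record stays $k$-admissible when $i$ is added, *file* $i$ in that record. If $k\ge2$, also delete $i$ from its old record.

   2.3) Otherwise, split $I$ into two children with empty records. The records of $I$ stay in $I$. Return to 2.1) with the child containing $d_i$.

   2.4) If $k=1$, then after filing $i$, *prune* every maximal tree cell $[y,z)$ with $R^-(y)\ge2\lambda$. That is, merge its subtree into one frozen leaf. The channels of the subtree now count as filed in that leaf.

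3) After the last sweep, certify in each run every grid point $y$ with $G^+(y)<s_0$. Output the largest of $d_{\min}$ and the certified points, in the original units.

Only the largest certified point needs to be stored. The deletion in 2.2) is possible because of the following fact.

**Fact 1.** Suppose channel $i$ was filed in $J$ during the previous sweep. When $i$ is reread, both records of every proper ancestor of $J$ are empty.

*Proof.* Such an ancestor was split before the current sweep, so its new record is empty. The channels of its old record were filed before $J$ was created. They precede $i$ in the list and have already been deleted. ☐

Thus $J$ is the longest cell that contains $d_i$ and has a positive old count.

**Lemma 1.** Between channels, every run has $O(p'm^3t)$ cells.

*Proof.* See Appendix A. ☐

**Proposition 1.** On every $b$-bit instance, EE-SWF outputs $\hat\mu$ with $(1-\epsilon)\mu^*\le\hat\mu<\mu^*$. It is deterministic, makes at most $p$ sweeps, and uses $O(L^8T)$ bits.

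*Proof.* There are $O(L^2)$ runs, and a cell takes $O(L)$ bits. Lemma 1 gives the memory bound, since $p',m=O(L)$ and $t=O(LT)$. Every certified point is below $\mu^*$, so $\hat\mu<\mu^*$.

Let $x$ be the largest number of the form $2^j(1+i\delta)$, with integers $j$ and $0\le i<1/\delta$, that does not exceed $(1-\epsilon/2)\mu^*$. Then $x\ge(1-\epsilon)\mu^*$, and it suffices to prove $\hat\mu\ge x$.

This is clear if $x\le d_{\min}$. Otherwise $x-d_{\min}\ge\delta2^{-b}$, so $R(x)$ lies in the range covered by the guesses. Consider the run for the octave of $x$ with $\lambda\le R(x)<2\lambda$. In its units $\mu^*>1$, and convexity gives

$$G(x)\le s_0-\lambda\epsilon/2. \tag{8}$$

Let $[y,z)$ be the final leaf containing $x$. We have $R(y)<2\lambda$, $G(y)<s_0$ and $R(z)\ge\lambda$. If this leaf is frozen, the cause must therefore have been $G^+(z)<s_0$. Then $z>x$ is certified.

If the leaf is not frozen, every cell with $x$ in its interior is unfrozen and longer than $\delta$. Its old record is empty, and its new record is $p'$-admissible. By (5), these records are either all empty or have $\sum W\Delta^2\le\lambda\epsilon/4$. Hence

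$$G^+(x)\le G(x)+\lambda\epsilon/4+\zeta<s_0$$

by (8), and $x$ is certified. ☐

## IV. Lower Bound for the EE Problem

### A. Statement of the Bound

Call an instance *regular* if all weights are 1, $\mu^*\in[2,3]$, and at least half of the channels of depth below 3 have depth at most 1.

**Proposition 2.** There is an absolute constant $c>0$ such that, for $b\ge\log(4K/\epsilon)$, every $p$-sweep algorithm has memory

$$S\ge cT/p^4.$$

This holds even if the algorithm is only required to succeed on regular instances with depths in $[1,3]$.

### B. A Concise Review of Tree Pointer Jumping

Take a complete $t$-ary tree with layers $0,\ldots,p$. Each internal node is labelled with one of its children, and each leaf with a bit. The *answer* is the bit reached by following the labels from the root.

Player $k$ knows the labels in layer $k$. In each round, players $p,p-1,\ldots,0$ write $S$ bits each on a common board, in that order. The output is determined from the board.

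**Lemma 2.** If a randomized $p$-round protocol finds the answer with probability at least $2/3$, then $S\ge t/(18p^3)$.

Bounds of this kind are known [7], [8], and the method is round elimination [13]. Appendix B includes a proof for completeness.

### C. Construction of the Hard Water Tank

In this section $t\ge2$ is a new integer parameter. Put

$$N=4(p+1)t^p,\qquad A=10368(p+1),\qquad n_k=t^{p-k},$$

$$\Delta_0=1,\qquad \Theta_k=(\Delta_k/36)^2,\qquad \Delta_{k+1}=\frac{n_k\Theta_k}{2Nt}=\frac{\Delta_k^2}{At^{k+1}}. \tag{9}$$

*Intervals.* Each node $v$ in layer $k$ receives an interval $I_v$ of length $\Delta_k$ and midpoint $y_v$. The root receives $[2,3]$. The children of $v$ receive $t$ adjacent intervals whose union $U_v$ is centred at $y_v$. By (9), $U_v$ lies in the middle half of $I_v$.

*Pairs of stairs.* The *pair with centre $x$ and spread $\theta\ge0$* consists of the depths

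$$x\left(1\pm\sqrt{1-e^{-\theta}}\right).$$

Their sum is $2x$ and their product is $x^2e^{-\theta}$. At a level $\mu$ above both, the pair therefore contributes exactly

$$2\phi(\mu,x)+\theta\mu \tag{10}$$

to $G$. Both depths are within $x\sqrt\theta$ of $x$.

*Blocks.* Node $v$ in layer $k$ has a parameter $\theta_v\in[-\Theta_k,\Theta_k]$. Its *block* consists of $n_k$ copies of each of two pairs:

- the pair with centre $y_v-3\Delta_k/8$ and spread $\Theta_k+\theta_v$;
- the pair with centre $y_v+3\Delta_k/8$ and spread $\Theta_k-\theta_v$.

Since $3\sqrt{2\Theta_k}<\Delta_k/8$, the pairs lie in the first and last quarters of $I_v$. By (10), changing the parameter from 0 to $\theta_v$ changes $G(\mu)$ by

$$\begin{cases}n_k\theta_v\mu,&\mu\text{ in the middle half of }I_v,\\0,&\mu\text{ outside the interior of }I_v.\end{cases} \tag{11}$$

The blocks contain $N$ channels in total. Assuming $K\ge2N$, add $N$ channels of depth 1 and $K-2N$ channels of depth 3. All weights are 1. For every choice of parameters,

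$$N/2\le R(\mu)\le2N\qquad(2\le\mu\le3). \tag{12}$$

**Lemma 3.** There are a value of $s_0$ and a rule setting each $\theta_v$ from the label of $v$ alone, such that any estimate of $\mu^*$ with absolute error below $2(At)^{-E_p}$ determines the answer.

*Proof.* For a node $v$, let $G_v$ be the sum (2) with $\theta_v=0$ and with the blocks of all proper descendants of $v$ omitted. By (11), the restriction of $G_v$ to $I_v$ depends only on the parameters of the proper ancestors of $v$.

We choose the rule from the root downward so that

$$G_v(y_v)=s_0\quad\text{whenever the labels lead from the root to }v. \tag{13}$$

At the root, (13) defines $s_0$.

Suppose (13) holds for $v$ in layer $k<p$, and let the label of $v$ be its child $u$. By (11),

$$G_u(y_u)=G_v(y_u)+X+n_k\theta_vy_u.$$

Here $X$ is the contribution of the blocks present in $G_u$ but absent from $G_v$. It is a fixed number, because $\theta_u=0$ and the intervals of the other such blocks do not contain $y_u$.

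At most $N$ channels contribute to $X$, and all lie in $U_v$. Hence $0\le X\le Nt\Delta_{k+1}$. Also, $G_v$ has slope at most $2N$, so $|G_v(y_u)-s_0|\le Nt\Delta_{k+1}$. Therefore

$$|G_v(y_u)+X-s_0|\le2Nt\Delta_{k+1}=n_k\Theta_k.$$

Some $\theta_v\in[-\Theta_k,\Theta_k]$ thus gives $G_u(y_u)=s_0$. The path from the root to $v$ is unique, so this value depends only on $v$ and $u$. We use it whenever $v$ has label $u$, whether or not the labels lead to $v$.

At a leaf, set $\theta_v=\Theta_p$ or $-\Theta_p$ according to its bit. For the leaf $v$ that is reached, (11) and (13) give $G(y_v)-s_0=\pm\Theta_py_v$. By (12),

$$\Theta_p/N\le|\mu^*-y_v|\le6\Theta_p/N,$$

and the bit determines the side of $y_v$ on which $\mu^*$ lies. Since $7\Theta_p/N<\Delta_p/2$, an estimate with error below $\Theta_p/N$ lies inside $I_v$ and on the same side. It reveals both $v$ and its bit.

It remains to bound $\Theta_p/N$. Put $\sigma_k=\Delta_k^2/(At^k)$. Then

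$$\sigma_1=(At)^{-3},\qquad \sigma_{k+1}=\sigma_k^2/(At^{k+3}).$$

By (4) and induction, $\sigma_k\ge(At)^{-E_k}$ for $k\ge1$. Finally, $\Theta_p/N=2\sigma_p$. ☐

*Proof of Proposition 2.* Take $t=\lfloor T/(2A)\rfloor$. If $t<2$, the claim follows from $S\ge1$ for small enough $c$. Otherwise,

$$K\ge2N,\qquad \epsilon\le(2At)^{-E_p}\le\tfrac18(At)^{-E_p}.$$

In the construction, $1\le s_0\le2K$, and $\mu^*$ is within $1/A$ of $5/2$. Round $s_0$ and the depths to the nearest multiples of $2^{-b}$. By the stability property, the result is a regular $b$-bit instance. A successful output for it differs from the unrounded root by at most

$$3\left((1+\epsilon)^2-1\right)\le9\epsilon<2(At)^{-E_p}.$$

By Lemma 3, that output determines the answer.

List the blocks by layer in the order $p,p-1,\ldots,0$, followed by the fixed channels. Each player can generate its own part of the list. The players simulate one sweep per round by writing the memory contents on the board. Lemma 2 gives $S\ge t/(18p^3)\ge cT/p^4$. ☐

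**Remark 1.** These are instances of (1) with $P=2K$ and $B=0$. The proof also covers parallel computation. Suppose $p+1$ processors each hold part of the list and broadcast $S$ bits in each of $p$ rounds. They need $S\ge cT/p^4$, even if each may sort and process its own part freely.

### D. Comparison with the Dinkelbach Method

With parameter $q=1/\mu$ and no binding constraint, the inner problem of the Dinkelbach method is solved by the level $\mu$. The update $q\leftarrow\eta(\mu)$ becomes

$$\mu\leftarrow\frac{s_0+Q(\mu)}{R(\mu)}=\mu-\frac{G(\mu)-s_0}{G'(\mu)}. \tag{14}$$

This is Newton's iteration for (3), which is also the iteration used inside one step of EE-JWF. An update takes one sweep and two running sums. The link between the methods of Dinkelbach and Newton is classical (see [2]), as is the next estimate.

**Proposition 3.** On regular instances, iteration (14) started at $\mu=3$ reaches accuracy $\epsilon$ in $\log\log(1/\epsilon)+O(1)$ sweeps with $O(L)$ bits.

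*Proof.* Let $N$ be the number of depths at most 1. On $[2,3]$ we have $G'\ge N\ln2$, and $G''\le N$ almost everywhere. Round each iterate upward by at most $\epsilon^2/10$, and cap it at 3. By convexity the iterates stay in $[\mu^*,3]$. Their errors satisfy

$$x_0\le1,\qquad x_{n+1}\le x_n^2/(2\ln2)+\epsilon^2/10.$$

While $x_n\ge\epsilon$, this gives $x_{n+1}\le0.83\,x_n^2$. Once the error is below $\epsilon$, it stays below $\epsilon$. ☐

**Remark 2.** Asking only for a level with nearly optimal efficiency helps little. On the hard instances, $G''\ge N/3$ and $R\le2N$ on $[2,3]$. For $\mu$ in this interval, (14) gives

$$\frac1{\eta(\mu)}-\mu^*=\frac{G(\mu^*)-G(\mu)-G'(\mu)(\mu^*-\mu)}{R(\mu)}\ge\frac{(\mu-\mu^*)^2}{12}.$$

The function $\eta$ is unimodal. For small $\gamma$, any level with $\eta(\mu)\ge(1-\gamma)\eta(\mu^*)$ is therefore within $9\sqrt\gamma$ of $\mu^*$. Proposition 2 applies to this task with $\epsilon=5\sqrt\gamma$.

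## V. Numerical Example and Complexity Analysis

**Example 1.** Table I evaluates the accuracy term of $T$ at the value $\epsilon=10^{-34}$ used in [1]. It shows the leading factor only. The constants and the factor $L^8$ have not been optimized, so the entries are not memory sizes in bits.

TABLE I: Accuracy term for $\epsilon=10^{-34}$

| Sweeps $p$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $E_p$ | 3 | 10 | 25 | 56 | 119 |
| $\epsilon^{-1/E_p}$ | $2.2\times10^{11}$ | 2512 | 22.9 | 4.0 | 1.9 |

For $p\le L$, Propositions 1 and 2 differ by a factor polynomial in $L$. For $p>L$ the same is true, because then $T\le2$ and $S\ge1$. Solving for $p$ gives the optimal number of sweeps.

**Proposition 4.** Let $b\ge\log(4K/\epsilon)$, let $L$ exceed an absolute constant, and let $S\ge L^{17}$. Put

$$u=\frac{\log K}{\log S},\qquad v=\log\frac{\log(1/\epsilon)}{\log S}.$$

The least number $p^*\ge1$ of sweeps that suffices with memory $S$ satisfies

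$$\min\{u/2,\ v-3\}\le p^*\le\max\left\{1,\ \lceil\min\{2u,\ v+1\}\rceil\right\}.$$

The lower bound already holds for regular instances.

*Proof.* We use $2^p\le E_p\le2^{p+2}$. For the stated upper value of $p$, we have $T\le\sqrt S$. Proposition 1 then needs at most $S$ bits. In particular, $p^*\le L$.

At $p=p^*$, Proposition 2 gives $T\le L^4S/c\le S^2$. Thus either $K^{1/p^*}\le S^2$ or $\epsilon^{-1/E_{p^*}}\le S^2$. These imply $p^*\ge u/2$ and $p^*\ge v-3$, respectively. ☐

In particular, suppose the hypotheses of Proposition 4 hold with $K=\epsilon^{-\Theta(1)}$, $b=O(\log(1/\epsilon))$ and $S=L^{O(1)}$. Then

$$p^*=\log\log(1/\epsilon)-\log\log\log(1/\epsilon)\pm O(1). \tag{15}$$

In this regime, by Proposition 3, no algorithm improves the worst-case sweep count of the Dinkelbach method on regular instances by more than $\log\log\log(1/\epsilon)+O(1)$. EE-SWF attains (15) without the regularity assumption.

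## VI. Conclusion

For worst-case channel orders, the memory needed to compute the unconstrained EE-optimal level in $p$ sweeps is $\min\{K^{1/p},\epsilon^{-1/(2^{p+2}-p-4)}\}$, up to factors polynomial in $L$, provided $b\ge\log(4K/\epsilon)$. While the accuracy term is the smaller one, each extra sweep roughly doubles the number of correct digits. No choice of summaries, special functions or randomization gives a faster rate. Randomly ordered lists are not covered by the lower bound, and binding constraints are not covered by the upper bound.

## Appendix A: Proof of Lemma 1

It suffices to count split cells. A cell that is currently split has never been frozen and is longer than $\delta$. Its records are therefore admissible for the sweeps in which they were filled.

*Sweep 1.* Consider the split cells of length $\Delta$ just after Step 2.4). If $\Delta\ge1/t$, there are at most $t$ of them.

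Let $\Delta<1/t$. Since $F_1=2$ and $E_1=3$, the first limit in (6) implies the second. Fewer than $t$ cells of this length were split by the third limit, because each holds more than $K/t$ channels in its subtree. Each of the remaining $\nu$ cells holds weight above $\lambda/(t^2\Delta)$ in its subtree.

Suppose $\nu\ge2$, and let $y$ be the left endpoint of the rightmost of these cells. The others lie at distances at least $0,\Delta,\ldots,(\nu-2)\Delta$ from $y$. The rightmost cell was not pruned, and $\ln(y/d)\ge(y-d)/2$. Hence

$$\frac{\lambda(\nu-1)(\nu-2)}{4t^2}\le R^-(y)+\zeta<3\lambda.$$

So $\nu\le4t+2$. There are $O(mt)$ split cells in total.

*Sweep $k\ge2$.* For a cell length $D$, define

$$\omega(D)=\min\{t^{-F_{k-1}}/D,\ t^{-E_{k-1}}/D^2\},\qquad \rho(D)=\omega(D)D^2.$$

A $(k-1)$-admissible record in a cell of length $D$ has weight at most $\lambda\omega(D)$. The function $\rho$ is nondecreasing. Since (5) fails at $k-1$, we have $\rho(D)\ge\delta\epsilon/(4m)$, and so $2\zeta\le\lambda\rho(D)$.

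Call a cell $[y,z)$ *$D$-critical* if

$$G(z)\ge s_0-3m\lambda\rho(D),\qquad G(y)\le s_0+3m\lambda\rho(D),\qquad R(z)\ge\lambda/2.$$

Any cell containing a $D$-critical cell is also $D$-critical.

*Step 1: there are few critical cells.* Suppose there are $\nu\ge2$ $D$-critical cells of length $\Delta$. The distance from the right end of the first to the left end of the last is at least $(\nu-2)\Delta$. Over this stretch, $G$ has slope at least $\lambda/2$ and increases by at most $6m\lambda\rho(D)$. Therefore

$$\nu\le2+12m\rho(D)/\Delta. \tag{16}$$

For $\Delta=D$, we have $\rho(D)/D\le t^{-2}$ and $t\ge4m$. Thus at most two cells of length $D$ are $D$-critical.

*Step 2: visited cells are critical.* Say that channel $i$ *visits* a leaf $I$ longer than $\delta$ if Step 2.1) is executed for $i$ and $I$ and leaves $I$ unfrozen. Let $J\supseteq I$ be the cell holding the old record of $i$. Call its length $D$ the *type* of $i$.

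Consider an endpoint of $I$ at the time of the visit. At most $m$ tree cells have it in their interior, and all of them are split. Those longer than $D$ are proper ancestors of $J$, so their records are empty by Fact 1. Each of the others has two records, both $(k-1)$-admissible. At this endpoint, therefore,

$$G^+-G^-\le2m\lambda\rho(D)+2\zeta\le3m\lambda\rho(D),$$

$$R^+-R^-\le2m\lambda t^{-2}+2\zeta\le\lambda/2.$$

All three tests in Step 2.1) failed. Hence $I$ is $D$-critical, and so is $J$.

The cell $J$ is unfrozen and longer than $\delta$, so its record was $(k-1)$-admissible when the sweep began. By Step 1, there are at most two choices of $J$ for each $D$. Consequently, all the visiting channels of type $D$ in this sweep have

$$\text{total weight}\le2\lambda\omega(D),\qquad \text{total number}\le2Kt^{1-k}. \tag{17}$$

*Step 3: there are few splits.* If a cell is split in sweep $k$, its visitors in this sweep together exceed one of the limits in (6). For some $D$, its visitors of type $D$ alone exceed $1/m$ of that limit.

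Fix the length $\Delta$, the type $D$ and the limit. Let $\nu$ be the number of such cells, and write $\omega=\omega(D)$. These cells are $D$-critical and have disjoint sets of visitors. We may assume $\nu\ge4$, so (16) gives

$$\nu\le24m\omega D^2/\Delta. \tag{18}$$

There are three cases.

- For the first limit, (17) gives $\nu\le2m\omega\Delta t^{F_k}$. Multiplying by (18) and using (4),
$$\nu^2\le48m^2(\omega D)^2t^{F_k}\le48m^2t^{F_k-2F_{k-1}}=48m^2t^2.$$

- For the second limit, (17) gives $\nu\le2m\omega\Delta^2t^{E_k}$. Multiplying by the square of (18) and using (4),
$$\nu^3\le1152m^3(\omega D)^2(\omega D^2)t^{E_k}\le1152m^3t^{E_k-2F_{k-1}-E_{k-1}}=1152m^3t^3.$$

- For the third limit, (17) gives $\nu\le2mt$.

In each case $\nu\le11mt$. There are $3m^2$ choices of $\Delta$, $D$ and the limit, so sweep $k$ makes at most $33m^3t$ splits. Summing over the sweeps proves Lemma 1. ☐

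## Appendix B: Proof of Lemma 2

Let $\pi_k$ be the best success probability of a $k$-round protocol for the tree with layers $0,\ldots,k$, when the labels are independent and uniform. By averaging, randomization does not increase $\pi_k$. With no rounds the board is empty, so $\pi_0=1/2$.

Take an optimal deterministic protocol for $k\ge1$. Let $X_1,\ldots,X_t$ be the labellings of the subtrees below the root. Let $M$ be the first-round messages of players $k,\ldots,1$. The root label is independent of $(M,X_1,\ldots,X_t)$.

Since the $X_j$ are independent, their mutual informations with $M$ satisfy

$$\sum_j I(X_j;M)\le H(M)\le kS.$$

Consider the total variation distance between the conditional law of $X_j$ given $M$ and the uniform law. By the inequalities of Pinsker and Jensen, its average over $j$ and $M$ is at most $\sqrt{kS/(2t)}$.

Fix a root label $j$ and a value of $M$. The inputs producing this value form a product set across players $k,\ldots,1$. Their inputs thus remain independent after conditioning.

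We obtain a $(k-1)$-round protocol for the smaller tree as follows. The players regard their input as $X_j$. Each privately samples the rest of its layer, conditionally on $M$ and on its own part of $X_j$. If that part is incompatible with $M$, the player chooses arbitrarily. They then execute rounds $2,\ldots,k$. The messages of the original player 0 are determined by $j$ and the board, so they need not be sent.

If $X_j$ has its conditional law, this protocol has the same success probability as the original one conditioned on $j$ and $M$. Replacing that law by the uniform one costs at most their total variation distance. Averaging over $j$ and $M$ gives

$$\pi_{k-1}\ge\pi_k-\sqrt{kS/(2t)}.$$

If $\pi_p\ge2/3$, then $1/6\le p\sqrt{pS/(2t)}$. This is $S\ge t/(18p^3)$. ☐
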